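# Le Cam equivalence for diffusions at every sampling interval, and the critical dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reversible diffusion on the $d$-dimensional torus is observed at times $0,\Delta,\dots,n\Delta$. Its stationary density $f$ is unknown and has Hölder regularity $s>\max(1,d/2)$. We prove that this experiment is asymptotically equivalent, in Le Cam's sense, to a Gaussian experiment as soon as $n\Delta\to\infty$. The interval $\Delta$ may be fixed or tend to $0$ at any speed. For $d\ge3$, the exponent $d/2$ cannot be lowered.

For fixed $\Delta$, we then compute the exact limits of the two deficiencies between the diffusion and an independent sample from $f$. If $d\le3$, the same problems can be solved in both experiments, and they become equivalent once a slowly growing number of Fourier coefficients is given. If $d\ge4$, some problems can be solved from the trajectory but not from the independent sample.

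**Key words:** asymptotic equivalence, deficiency, diffusion processes, low-frequency data, stationary density

**AMS Classification:** 62B15, 62G20, 62M05

## 1 Introduction

This article is about the information that a sampled diffusion carries on its stationary density $f$. The process solves

$$dX_t=b(X_t)\,dt+dW_t,\qquad b=\frac{\nabla f}{2f},$$

and the data are $X_0,X_\Delta,\dots,X_{n\Delta}$.

In dimension one, Schmisser [17] builds two estimators of $f'$. The first treats the data as if they were independent. For fixed $\Delta$ it has the rate of the independent case, and it leads to a quotient estimator of $b$. The second uses the increments and has the continuous-time rate when $\Delta$ is small enough. Two questions lie behind these results. Which experiment describes the data for a general $\Delta$? And is a low-frequency trajectory worth exactly as much as an independent sample from $f$?

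Several results bear on the second question. Gobet *et al.* [10] find the minimax rates for scalar diffusions with fixed $\Delta$. Butucea and Neumann [5] show that two sharp minimax constants for $f$ are those of the independent case. Neumann [14] and de Bernardini *et al.* [2] couple the unordered values of a dependent sample with an independent sample. These results concern particular losses, or discard the order of the data. They do not compare the full experiments.

Le Cam's theory provides such comparisons. Nussbaum [15] proves that density estimation is equivalent to Gaussian white noise, and Grama and Neumann [11] treat nonparametric autoregression. Dalalyan and Reiß obtain Gaussian approximations for continuously observed ergodic diffusions, in dimension one [6] and locally in dimension $d$ [7]. In [7] the regularity required of the drift grows like $(1/2+1/\sqrt2)d$. For discrete data, the available results pass through the continuous path or the Euler scheme. They require a small noise (Milstein and Nussbaum [13]) or rapid sampling, such as $n\Delta^2\to0$ (Genon-Catalot and Larédo [9]). We know of no equivalence theorem for a diffusion sampled at a fixed interval.

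We first answer the first question, on the torus and in every dimension. The only condition on the bounded sequence $\Delta$ is $n\Delta\to\infty$, and the drift only needs a regularity larger than $\max(0,d/2-1)$.

We then answer the second question. For fixed $\Delta$, the Fisher information of a transition at a high spatial frequency $l$ differs from that of an independent observation by a relative amount of order $|l|^{-2}$, in favour of the transition. The comparison is therefore decided by the series $\sum_{l\in\mathbb Z^d\setminus\{0\}}|l|^{-4}$, which converges if and only if $d\le3$.

The proofs borrow several ideas. Completing the bracket of a martingale with Gaussian variables is classical (see Bolthausen [3]). Brownian embeddings of the summands are used by Eldan *et al.* [8], and smoothing by the summands already replaced is used by Zhai [21]. Reiß [16] uses triangular transformations along nested spaces for regression. We apply these devices to likelihoods, under all parameters at once. The globalisation follows Nussbaum [15], and the counterexample adapts Brown and Zhang [4].

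Section 2 gives the Gaussian approximation and Section 3 the comparison with independent data. Section 4 draws the consequences for estimation. Section 5 contains the proofs, and the Appendix studies the transition densities.

## 2 Gaussian approximation for every sampling interval

### 2.1 Model and assumptions

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\mathscr V$ be the set of functions in the Hölder space $C^s(\mathbb T^d)$ with zero integral. We write $e_l(x)=e^{2\pi i l\cdot x}$, and $g_l$ for the Fourier coefficients of $g$. For $v\in\mathscr V$, consider

$$dX_t=\tfrac12\nabla v(X_t)\,dt+dW_t,\qquad X_0\sim f_v:=\frac{e^v}{\int e^v}.$$

Let $p^v_t(x,y)$ be its transition density, $p_v=p^v_\Delta$ and $Z_i=X_{i\Delta}$. The experiment $\mathcal E_n$ is the observation of $(Z_0,\dots,Z_n)$.

**Assumption M1.** *The parameter set is $\Theta=\{v\in\mathscr V:\|v\|_{C^s}<R\}$, where $s>d_*/2$ and $d_*=\max(d,2)$.*

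**Assumption M2.** *The interval $\Delta=\Delta_n$ belongs to $(0,\Delta_0]$, and $T:=n\Delta\to\infty$.*

The total variation distance $\mathrm{TV}$ takes values in $[0,1]$. For experiments $\mathcal E=(P_v)$ and $\mathcal F=(P'_v)$, the deficiency on $\Theta'\subset\Theta$ is

$$\delta(\mathcal E,\mathcal F;\Theta')=\inf_{\mathsf K}\sup_{v\in\Theta'}\mathrm{TV}(\mathsf KP_v,P'_v),$$

where $\mathsf K$ runs over Markov kernels. It is the error made in simulating $\mathcal F$ from $\mathcal E$. The Le Cam distance $\mathsf D$ is the larger of the two deficiencies. We omit $\Theta'$ when it equals $\Theta$.

For a nonnegative quadratic form $Q$ on $\mathscr V$, the Gaussian shift $\mathcal G(Q)$ is the observation of a Gaussian process $(Y(g))_{g\in\mathscr V}$ with mean $Q(v,g)$ and covariance $Q$. By sufficiency, independent observations of $\mathcal G(Q)$ and $\mathcal G(Q')$ are together equivalent to $\mathcal G(Q+Q')$.

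The score and the Fisher information of one transition are

$$\ell_ug(x,y)=\partial_\epsilon\log p_{u+\epsilon g}(x,y)\big|_{\epsilon=0},\qquad J_u(g)=\mathbb E_u\big[\ell_ug(Z_0,Z_1)^2\big].$$

By Lemma 5.1, there is $c_0>0$, independent of $u\in\Theta$ and $\Delta$, such that

$$J_u\ge c_0Q_0,\qquad Q_0(g):=\sum_l\min(\Delta|l|^2,1)\,|g_l|^2.\tag{2.1}$$

### 2.2 Local equivalence

For $k\ge1$, set

$$w(k)=\min(k^2,\Delta^{-1}),\qquad D(k)=k^{d_*}/w(k).$$

The function $D$ is nondecreasing and $D\ge1$. Define $\kappa$ by $\kappa^{2s}D(\kappa)=T$, so that $cT^{1/(2s+d_*)}\le\kappa\le T^{1/(2s)}$. For an arbitrary sequence $\epsilon_n\downarrow0$, let

$$\Theta_n(u)=\{v\in\Theta:\|v-u\|_\infty\le T^{\epsilon_n}\kappa^{-s}\}.$$

**Theorem 2.1 : Local equivalence.**
*Under Assumptions **M1-M2**,*

$$\sup_{u\in\Theta}\mathsf D\big(\mathcal E_n,\mathcal G(nJ_u);\Theta_n(u)\big)\le T^{o(1)}\kappa^{d_*/2-s}\longrightarrow0.$$

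### 2.3 Global equivalence

The information depends on the parameter, so the global experiment $\mathcal G_n$ has two stages. Fix $0<a\le c_0/4$.

1. Observe $\mathcal G(anQ_0)$. Compute from it an estimator $\hat v$, with finitely many values in $\Theta$, such that $\inf_v\mathbb P_v(v\in\Theta_n(\hat v))\to1$ for some sequence $\epsilon_n\downarrow0$. One is built in Section 5.3.
2. Given the first stage, observe $\mathcal G(nJ_{\hat v}-anQ_0)$.

**Theorem 2.2 : Global equivalence.**
*Under Assumptions **M1-M2**, $\mathsf D(\mathcal E_n,\mathcal G_n)\to0$.*

**Proposition 2.1.**
*If $\Delta$ is fixed and $1<s<d/2$, the distances in Theorems 2.1 and 2.2 do not tend to $0$.*

*Remark 2.1.* Below the frequency $\Delta^{-1/2}$, the experiment $\mathcal G(nQ_0)$ gives the coefficients of the drift with variance of order $1/T$. Above it, it gives those of $\log f$ with variance $1/n$. These are the two regimes of [17].

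*Remark 2.2.* The condition $s>1$ makes the drift Hölder continuous. We do not treat rougher drifts, nor the boundary case $s=d/2$.

## 3 Case of low-frequency data

In this section and the next, $\Delta$ is fixed and constants may depend on it. Let $\mathcal I_n$ be the observation of $n+1$ independent variables with density $f_v$. The information of one of them is $V_u(g)=\mathrm{Var}_{f_u}(g)$.

### 3.1 Comparison of the informations

**Proposition 3.1.**
*Uniformly in $u\in\Theta$,*

$$|J_u(g)-V_u(g)|\le C\sum_{l\ne0}|l|^{-2}|g_l|^2.\tag{3.1}$$

*Hence $J_u$ is diagonal in a $V_u$-orthonormal basis of the $L^2$ functions with zero integral, with eigenvalues $\lambda_j(u)\in[c,C]$. At least one eigenvalue exceeds $1$. Moreover:*

1. *In every dimension, $\sup_u\sum_j(1-\lambda_j(u))_+^2<\infty$.*
2. *If $d\le3$, then $\sup_u\sum_j(\lambda_j(u)-1)_+^2<\infty$.*
3. *If $d\ge4$, then $\sum_j(\lambda_j(u)-1)_+^2=\infty$ for every $u$.*

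### 3.2 Limits of the deficiencies

Set

$$\delta_+(u)=\mathrm{TV}\Big(\bigotimes_j\mathscr N(0,\lambda_j(u)\vee1),\bigotimes_j\mathscr N(0,1)\Big),$$

and define $\delta_-(u)$ in the same way with $\lambda_j(u)\wedge1$.

**Theorem 3.1 : Exact deficiencies.**
*Under Assumption **M1**,*

$$\lim_n\delta(\mathcal E_n,\mathcal I_n)=\sup_{u\in\Theta}\delta_-(u),\qquad\lim_n\delta(\mathcal I_n,\mathcal E_n)=\sup_{u\in\Theta}\delta_+(u).$$

*The first limit is smaller than $1$ in every dimension. The second belongs to $(0,1)$ if $d\le3$, and equals $1$ if $d\ge4$.*

The two experiments are thus never equivalent on the whole of $\Theta$. The next result decides whether the difference is essentially finite-dimensional. Let

$$\Theta^K(u)=\{v\in\Theta:v_l=u_l\text{ for all }|l|\le K\}.$$

**Theorem 3.2 : Equivalence with density estimation.**
*Under Assumption **M1**, if $d\le3$, then for all $K\ge1$,*

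$$\limsup_n\ \sup_{u\in\Theta}\mathsf D\big(\mathcal E_n,\mathcal I_n;\Theta^K(u)\big)\le CK^{-(4-d)/2}.$$

*If $d\ge4$, then $\delta(\mathcal I_n,\mathcal E_n;\Theta^K(u))\to1$ for every $K$ and $u$.*

*Remark 3.1.* For $d\le3$, the experiments are therefore asymptotically equivalent on $\Theta^{K_n}(u)$ whenever $K_n\to\infty$, however slowly. For $d=1$, by [15], the diffusion is then also equivalent to the white noise model $dY(x)=2\sqrt{f(x)}\,dx+n^{-1/2}dW(x)$.

## 4 Estimation of the drift and of the derivatives of the density

Consider a sequence of decision problems with parameter sets $\Theta'_n\subset\Theta$ and losses in $[0,1]$. We call it *solvable* in a sequence of experiments if its minimax risk tends to $0$.

**Theorem 4.1.**
*Under Assumption **M1**, every problem solvable in $\mathcal I_n$ is solvable in $\mathcal E_n$. The converse holds if and only if $d\le3$.*

For instance, take the loss $\mathbb 1\{\|\hat b-\nabla f/(2f)\|>r_n(f)\}$, with any norm and any threshold $r_n(f)$. For $d\le3$, an accuracy for the drift is attainable from the trajectory, with probability tending to one, exactly when it is attainable for the quotient $\nabla f/(2f)$ from independent data. This covers rates, sharp constants in probability and adaptation, and it transfers lower bounds as well as upper bounds. The same holds for the derivatives of $f$ and for tests.

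## 5 Proofs

We write $\alpha\prec\beta$ if, for each $\epsilon>0$, $\alpha\le T^\epsilon\beta$ for large $n$. If $\alpha$ is random, this means that $\mathbb P(\alpha>T^\epsilon\beta)\le T^{-q}$ for all $\epsilon,q>0$ and large $n$. These bounds are uniform in the parameters, starting points and indices. Quadratic forms are extended to complex functions as Hermitian forms. We set $\zeta=\kappa^{d_*/2-s}$, so that $\zeta^2\ge1/T$.

### 5.1 Important lemmas

Define the seminorm

$$[g]=\sup_{y\ne z}\frac{|g(y)-g(z)|}{\omega(|y-z|/\sqrt\Delta)},\qquad\omega(\rho)=\rho+\frac1{\log^2(e+1/\rho)}.$$

We have $\omega(\lambda\rho)\le C(1+\lambda)\omega(\rho)$ and $\int_0^1\omega(\rho)\,d\rho/\rho<\infty$. By Bernstein's inequality, a trigonometric polynomial of degree at most $k$ satisfies

$$[g]\le C\|g\|_\infty\sqrt{\Delta w(k)}\,\log^2(e+k).\tag{5.1}$$

**Lemma 5.1 : Transition densities.**
*Let $s>1$. The following bounds are uniform in $u,v\in\Theta$ and $\Delta\le\Delta_0$, with $h=v-u$.*

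1. *For $i\ge1$, $p^v_{i\Delta}(x,y)\le C(1+(i\Delta)^{-d/2})$. For $i\Delta\ge1$, $|p^v_{i\Delta}(x,y)-f_v(y)|\le Ce^{-ci\Delta}$.*
2. *The score is linear in $g$, and $\int\ell_ug(x,y)p_u(x,y)\,dy=0$. There is a function $F(x,y)$ with $\int F^q(x,y)p_v(x,y)\,dy\le C_q$ for all $q$ and $x$, such that*
$$|\ell_ug|\le[g]F,\qquad\Big|\frac{p_v}{p_u}-1\Big|\le[h]F,\qquad\Big|\frac{p_v}{p_u}-1-\ell_uh\Big|\le[h]^2F.$$
*For fixed $\Delta$, $F$ is bounded.*
3. *Inequality (2.1) holds.*

The proof is in the Appendix.

Let $S_j$ be the space of trigonometric polynomials of degree at most $2^j$ with zero integral, and let $S_{-1}=\{0\}$.

**Lemma 5.2 : Approximation.**
*Let $v\in\Theta_n(u)$, $h=v-u$, $2^j\le T^C$ and $k=2^j\vee\kappa$. Then*

$$\inf_{g\in S_j}[h-g]\prec\sqrt{\Delta w(k)}\,k^{-s}.$$

*In particular, $[h]\prec\kappa^{-s}$ and $n[h]^2\prec\kappa^{d_*}$.*

*Proof.* The Littlewood–Paley decomposition gives $h=\sum_{i\ge0}h^{(i)}$, with $h^{(i)}\in S_i$ and $\|h^{(i)}\|_\infty\le C\min(\|h\|_\infty,2^{-is})$. Apply (5.1) and sum over $i>j$. There are $O(\log T)$ terms with $2^i\le k$. The other terms decay geometrically up to logarithmic factors, because $s>1$. For the last assertion, take $j=-1$ and use $\Delta w\le1$ and $Tw(\kappa)=\kappa^{2s+d_*}$. □

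**Lemma 5.3 : Concentration of matrices.**
*Let $(Z_i,A_i)$ be adapted to $(\mathscr F_i)$, with a conditional law given $\mathscr F_{i-1}$ that is a fixed function of $Z_{i-1}$. Suppose that $(Z_i)$ has transition density $p_v$, and that the $A_i$ are nonnegative symmetric matrices of size at most $T^C$. Let $\bar A$ be the mean of $A_1$ when $Z_0\sim f_v$. Assume that, for some $1\le k\le T^C$ and all $q$,*

$$\|\bar A\|\le C\Delta,\qquad\sup_x\big(\mathbb E_x\|A_1\|^q\big)^{1/q}\prec\Delta k^{d_*}.$$

*Then, for any starting point and any $N\le n$ with $t=N\Delta\ge D(k)$,*

$$\Big\|\sum_{i=1}^N(A_i-\bar A)\Big\|\prec\sqrt{tD(k)}.$$

*Proof.* We use the matrix Freedman inequality of Tropp [19]. Let $\xi_i$ be symmetric martingale differences of size $K$, with $\|\xi_i\|\le L$ and predictable variation $\Sigma=\sum_i\mathbb E_{i-1}\xi_i^2$. Then

$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge x,\ \|\Sigma\|\le\sigma^2\Big)\le2K\exp\Big(-\frac{x^2/2}{\sigma^2+Lx/3}\Big).\tag{5.2}$$

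By positivity of the matrices and Point 1 of Lemma 5.1,

$$\|\mathbb E_xA_{i+1}\|\prec\Delta\min\big(k^{d_*},(i\Delta)^{-d_*/2}\big)\quad(i\Delta<1),$$

$$\|\mathbb E_xA_{i+1}-\bar A\|\le C\Delta e^{-ci\Delta}\quad(i\Delta\ge1).$$

The sum of these bounds is $\prec\Delta k^{d_*}+k^{d_*-2}\le2D(k)$. Fix $\epsilon>0$ and let $D'=T^\epsilon D(k)$. For an interval $B$ of indices, set $A_B=\sum_{i\in B}A_i$ and $Y_B=\mathbb E(A_B\mid\mathscr F_{\min B-1})$. We have shown that

$$\|Y_B-|B|\bar A\|\le D'.\tag{5.3}$$

Cut $\{1,\dots,N\}$ into intervals of $\lceil(\Delta k^{d_*})^{-1}\rceil$ indices, the last one possibly shorter. This is generation $0$. Merge neighbours in pairs until one interval remains, which takes $O(\log T)$ generations. Let $M_r$ be the sum of the $Y_B$ over generation $r$, and let $M_{-1}=\sum_iA_i$. Then $M_{r-1}-M_r$ is a sum of martingale differences $\xi_B$, indexed by generation $r$.

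For $r\ge1$, we have $\xi_B=Y_{B'}-\mathbb E(Y_{B'}\mid\mathscr F_{\min B-1})$, where $B'$ is the right child of $B$ ($\xi_B=0$ if there is none). By (5.3), $\|\xi_B\|\le2D'$. If $|B|\Delta\le D'$, then $0\le Y_{B'}\le CD'$, so the conditional mean of $\xi_B^2$ is at most $CD'Y_B$. Otherwise $\xi_B^2\le4D'|B|\Delta$. Therefore

$$\|\Sigma\|\le CD'(\|M_r\|+t).$$

For $r=0$, we have $\xi_B=A_B-Y_B$, and all conditional $L^q$ norms of $\|A_B\|$ are $\prec D(k)$. Replace $A_B$ by $A_B\mathbb 1_{\|A_B\|\le D'}$. For any $q$, this changes the sum with probability at most $T^{-q}$, and changes the sum of the conditional means by at most $T^{-q}$. The same bounds then hold.

Let $\bar t=T^{4\epsilon}t$. By (5.2), outside an event of probability at most $T^{-q}$,

$$\|M_r\|\le\bar t\quad\Longrightarrow\quad\|M_{r-1}-M_r\|\le T^\epsilon\sqrt{D'\bar t}=T^{7\epsilon/2}\sqrt{tD(k)}.$$

The last generation satisfies (5.3), and $O(\log T)$ such increments add up to $o(\bar t)$. Downward induction on $r$ concludes the proof. □

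**Lemma 5.4 : Triangular square root.**
*Let $S_0\subset\dots\subset S_j$ be Euclidean spaces. Let $E$ be symmetric on $S_j$, with $\mathrm{Id}-E>0$, and let $E_i$ be its compression to $S_i$. There is an operator $U$, continuous in $E$, such that $U^*U=\mathrm{Id}-E$ and, if $\|E\|\le1/2$,*

$$|Ug-g|\le3\|E_i\|\,|g|\qquad\text{for }g\in S_i\ominus S_{i-1}.$$

*Proof.* Take the block upper triangular Cholesky factor with symmetric positive diagonal blocks. Its restriction to $S_i$ is

$$U_i=\begin{pmatrix}U_{i-1}&G\\0&H\end{pmatrix},\qquad U_i^*U_i=\mathrm{Id}-E_i.$$

Since $\|U_{i-1}^{-1}\|\le\sqrt2$, the off-diagonal block gives $\|G\|\le\sqrt2\|E_i\|$. The last diagonal block gives $\|H-\mathrm{Id}\|\le\|H^2-\mathrm{Id}\|\le\|E_i\|+\|G\|^2\le2\|E_i\|$. □

### 5.2 Proof of Theorem 2.1

Fix $u$, and let $v\in\Theta_n(u)$ and $h=v-u$. Let $\mathbb H$ be the completion of $\mathscr V$ for the norm $|g|^2=J_u(g)/\Delta$. Let $\Pi_j$ be the orthogonal projection on $S_j$, and $\eta_j=|h-\Pi_jh|$.

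Choose $j_0$ with $2^{j_0}\asymp T^{2/(s-1)}$. Since $|g|^2\le C[g]^2/\Delta$, Lemma 5.2 gives

$$D(2^{j+1})\eta_j^2\prec\zeta^2\quad(-1\le j\le j_0),\qquad T\eta_{j_0}^2\prec\zeta^2,\qquad T|h|^2\prec\kappa^{d_*}.\tag{5.4}$$

**Brownian representation.** Choose a measurable $\Phi$ such that $\Phi(x,\cdot)$ maps $\mathscr N(0,1)$ to $p_u(x,\cdot)$. Under $\mathbb P_u$, let $\beta$ be a real Brownian motion on $[0,n]$, and set $Z_i=\Phi(Z_{i-1},\beta_i-\beta_{i-1})$. Define $\mathbb P_v$ by giving it, with respect to $\mathbb P_u$, the likelihood ratio of $(Z_i)$. Then $(Z_i)$ is sufficient, so observing $(Z_0,\beta)$ is equivalent to $\mathcal E_n$. Let $(\mathscr F_r)$ be the filtration of $(Z_0,\beta)$.

By Itô's representation theorem,

$$\ell_ug(Z_{i-1},Z_i)=\int_{i-1}^i\theta_r(g)\,d\beta_r,$$

with $\theta$ linear in $g$. Set $A_i(g)=\int_{i-1}^i\theta_r(g)^2\,dr$. For $r\in[i-1,i]$, write also

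$$L_r=\mathbb E_u\Big(\frac{p_v}{p_u}(Z_{i-1},Z_i)\,\Big|\,\mathscr F_r\Big)=1+\int_{i-1}^r\vartheta\,d\beta.$$

Under $\mathbb P_v$, the process $\beta$ has drift $\alpha=\vartheta/L$, and

$$\alpha-\theta(h)=\frac{\vartheta-\theta(h)}L+\theta(h)\,\frac{1-L}L.$$

Apply Lemma 5.1 with the inequalities of Doob and Burkholder–Davis–Gundy, on one step and given $Z_{i-1}=x$. In every $L^q(\mathbb P_u)$:

- $\sup|L-1|$ and $A_i(h)^{1/2}$ are $O([h])$;
- $(\int(\vartheta-\theta(h))^2)^{1/2}$ is $O([h]^2)$;
- $\sup1/L$ is $O(1)$, because $1/L_r\le\mathbb E_u(p_u/p_v\mid\mathscr F_r)$.

Hölder's inequality then gives

$$\mathbb E_v\int_{i-1}^i(\alpha_r-\theta_r(h))^2\,dr\le C[h]^4.\tag{5.5}$$

**The observed information.** We have $\mathbb E_{u,x}A_1(g)=\mathbb E_{u,x}(\ell_ug)^2$. Use $|p_v/p_u-1|\le[h]F$, and split according to whether $F\le T^\epsilon$. For all $\epsilon,q>0$ and large $n$,

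$$\big|\mathbb E_{v,x}A_1(g)-\mathbb E_{u,x}(\ell_ug)^2\big|\le[h]\big(T^\epsilon\,\mathbb E_{u,x}(\ell_ug)^2+T^{-q}[g]^2\big).\tag{5.6}$$

Let $j\le j_0$ and $g\in S_j$. By (2.1), (5.1) and Cauchy–Schwarz,

$$[g]^2\prec\Delta2^{jd}|g|^2,\qquad A_1(g)\le C|g|^2\sum_{0<|l|\le2^j}\frac{A_1(e_l)}{w(|l|)}.$$

View $A_i$ as an operator on $(S_j,|\cdot|)$. The second bound shows that all $L^q$ norms of $\|A_1\|$ are $\prec\Delta2^{jd}$. The first bound, with (5.6) and $f_v/f_u=1+O(\|h\|_\infty)$, gives $\|\bar A-\Delta\,\mathrm{Id}\|\prec\Delta\kappa^{-s}$. By Lemma 5.3, if $t=N\Delta\ge D(2^j)$, then under $\mathbb P_v$,

$$\Big\|\frac1t\sum_{i=m+1}^{m+N}A_i-\mathrm{Id}\Big\|_{S_j}\prec\sqrt{\frac{D(2^j)}t}+\kappa^{-s}.\tag{5.7}$$

If $m\Delta\ge1$, the densities of $Z_m,Z_{m+1},\dots$ are uniformly bounded. So (5.5), and (5.6) with $g=h-\Pi_jh$, give

$$\mathbb E_v\int_m^{m+N}(\alpha_r-\theta_r(\Pi_jh))^2\,dr\prec n[h]^4+t\eta_j^2+T^{-1}\prec\zeta^2+t\eta_j^2.\tag{5.8}$$

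**Replacement of one block.** Let $\mathcal H(m,\tau)$ be the observation of $\mathscr F_m$ and of $Y=\sqrt\tau\,h+\xi$, where $\xi$ is an independent white noise on $\mathbb H$. We claim that, if $m\Delta\ge1$, $m+N\le n$ and $t=N\Delta\le\tau$, then

$$\mathsf D\big(\mathcal H(m+N,\tau),\mathcal H(m,\tau+t);\Theta_n(u)\big)\prec\zeta.\tag{5.9}$$

Fix a small $\epsilon>0$. Let $j$ be the largest index in $\{0,\dots,j_0\}$ with $T^\epsilon D(2^j)\le t$, or $j=-1$ if there is none. By (5.4), $t\eta_j^2\prec T^\epsilon\zeta^2$.

Let $r^*$ be the first time at which the form $\int_m^r\theta(g)^2$ on $S_j$ has norm $3t/2$, or $m+N$ if this comes first. For $g\in S_j$, set

$$M(g)=\int_m^{r^*}\theta_r(g)\,d\beta_r,\qquad A(g)=\int_m^{r^*}\theta_r(g)^2\,dr.$$

Apply Lemma 5.4 to $E=(A-t\,\mathrm{Id})/\tau$, which satisfies $E\le\frac12\mathrm{Id}$. Define $\Gamma=\sqrt\tau\,U$ on $S_j$ and $\Gamma=\sqrt{\tau+t}\,\mathrm{Id}$ on $S_j^\perp$. Then

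$$A(\Pi_jg)+|\Gamma g|^2=(\tau+t)|g|^2\qquad\text{for all }g\in\mathbb H.\tag{5.10}$$

Define an auxiliary law $\tilde{\mathbb P}_v$ as follows. It agrees with $\mathbb P_v$ on $\mathscr F_m$. The drift of $\beta$ is $\theta(\Pi_jh)$ on $[m,r^*]$ and zero afterwards. Given the path, $Y=\Gamma h+\xi$. By (5.10), the conditional likelihood ratio given $\mathscr F_m$, with respect to the parameter $u$, is

$$\exp\Big(G(h)-\frac{\tau+t}2|h|^2\Big),\qquad G(h)=M(\Pi_jh)+\langle Y,\Gamma h\rangle.$$

Since $A$ is bounded, this expression has conditional mean one for every $h\in\mathbb H$. As $G$ is linear, it is, under $u$, a centred Gaussian process with covariance $(\tau+t)\,\mathrm{Id}$, independent of $\mathscr F_m$. The auxiliary experiment is therefore exactly equivalent to $\mathcal H(m,\tau+t)$.

It remains to compare it with $\mathcal H(m+N,\tau)$. Let $\Omega_0$ be the event that (5.7) holds with the factor $T^{\epsilon/4}$ at all levels $0,\dots,j$. Then $\mathbb P_v(\Omega_0^c)\le1/T$. On $\Omega_0$, we have $r^*=m+N$ and $\|E\|\le1/2$.

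By Girsanov's theorem, the Kullback divergence of $\mathbb P_v$ from $\tilde{\mathbb P}_v$ on $\mathscr F_{r^*}$ is at most half the left side of (5.8). Every path event contained in $\Omega_0$ belongs to $\mathscr F_{r^*}$. By Pinsker's inequality, the total variation distance between the two laws of the path is $\prec T^\epsilon\zeta$.

Given a path in $\Omega_0$, the distance between the two laws of $Y$ is at most

$$|\Gamma h-\sqrt\tau h|\le3\sqrt\tau\sum_{i=0}^j\|E_i\|\eta_{i-1}+\sqrt t\,\eta_j\le3T^{\epsilon/4}\sum_{i=0}^j\big(\sqrt{D(2^i)}+\sqrt T\kappa^{-s}\big)\eta_{i-1}+\sqrt t\,\eta_j.$$

By (5.4), this is $\prec T^\epsilon\zeta$. Since $\epsilon$ is arbitrary, (5.9) follows.

**Iteration.** Let $m_0=\lceil1/\Delta\rceil$. Adding the Gaussian observation with $\tau=m_0\Delta$ to $\mathcal E_n$ costs at most $C|h|\prec\zeta$. Now apply (5.9) repeatedly with $t=\tau$, the last block being possibly shorter. After $O(\log T)$ steps we reach $\mathcal H(m_0,T)$.

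The laws of $\mathscr F_{m_0}$ under $v$ and $u$ are at distance at most $C\|h\|_\infty+C\sqrt{m_0}\,[h]\prec\zeta$, so these observations can be dropped. What remains is equivalent to $\mathcal G(nJ_u)$. □

*Remark 5.1.* The same proof applies to any number $n'\in[n/4,n]$ of transitions, with the same sets $\Theta_n(u)$. It also applies when $Z_0$ is a fixed point $x$. The kernels are built from statistics and their conditional laws, so they can be chosen measurable in $x$.

### 5.3 Proof of Theorem 2.2

**Preliminary estimators.** Write $n=n_1+n_2+n_3$ with all $n_i\ge n/4$. Fix a finite $\kappa^{-s}$-net of $\Theta$ for the uniform norm.

Let $\hat f(x)=n_1^{-1}\sum_{i=1}^{n_1}K_\kappa(x-Z_i)$, where $K_\kappa$ is a smooth compactly supported kernel of order larger than $s$ and bandwidth $1/\kappa$. Its bias is $O(\kappa^{-s})$. Apply Lemma 5.3, with $k=\kappa$, to the positive and negative parts of $\Delta K_\kappa(x-Z_i)$. A union bound over a grid of polynomial size gives

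$$\|\hat f-f_v\|_\infty\prec\kappa^{-s}+\sqrt{D(\kappa)/T}=2\kappa^{-s}.$$

Let $\hat u$ minimise $\|f_u-\hat f\|_\infty$ over the net. Then $\|\hat u-v\|_\infty\prec\kappa^{-s}$.

In $\mathcal G(anQ_0)$, the coefficient $v_l$ is observed with variance $1/(aTw(|l|))$. A smooth truncation of the Fourier series at frequency $\kappa$ has bias $O(\kappa^{-s})$ and pointwise variance $\prec D(\kappa)/T$. Its closest point $\hat v$ in the net satisfies $\|\hat v-v\|_\infty\prec\kappa^{-s}$. Hence, if $\epsilon_n\downarrow0$ slowly enough, $v\in\Theta_n(\hat u)\cap\Theta_n(\hat v)$ with probability tending to one, uniformly in $v$.

**Exchange of the observations.** By Theorem 2.1 and Remark 5.1, we may exchange any two of the following at a cost $o(1)$: $n_i$ transitions, $\mathcal G(n_iJ_{\hat u})$ and $\mathcal G(n_iJ_{\hat v})$. This is done conditionally on the rest of the data, which must determine the estimators involved.

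Observe $(Z_0,\dots,Z_{n_1})$ and, independently, $\mathcal G(anQ_0)$. Given these data, add a Gaussian shift with one of the informations

$$Q_1=(n_2+n_3)J_{\hat u}-anQ_0,\qquad Q_2=n_2J_{\hat u}+n_3J_{\hat v}-anQ_0,\qquad Q_3=(n_2+n_3)J_{\hat v}-anQ_0.$$

With $Q_1$, the two Gaussian observations merge into $\mathcal G((n_2+n_3)J_{\hat u})$. This experiment is therefore asymptotically equivalent to $\mathcal E_n$.

To pass from $Q_1$ to $Q_2$, split off $\mathcal G(n_3J_{\hat u})$ and exchange it. To pass from $Q_2$ to $Q_3$, split off $\mathcal G(n_2J_{\hat u})$ and exchange it. In both cases the remaining form is nonnegative, by (2.1) and $a\le c_0/4$.

With $Q_3$, the variables $Z_0,\dots,Z_{n_1}$ are independent of the other data. Exchanging them for $\mathcal G(n_1J_{\hat v})$ gives $\mathcal G_n$. □

*Remark 5.2.* These proofs use the diffusion only through Lemma 5.1. For fixed $\Delta$, that lemma also holds for the kernel $p_v(x,y)=f_v(y)$, with $\ell_ug(x,y)=g(y)-\int gf_u$ and $F$ constant. So Theorems 2.1 and 2.2 hold for $\mathcal I_n$, with $V_u$ in place of $J_u$. After decreasing $c_0$, the same first stage serves for both experiments.

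### 5.4 Proof of Proposition 3.1

Write $f=f_u$, and let $\langle\cdot,\cdot\rangle$ be the product of $L^2(f)$. The generator is $\mathcal L=(2f)^{-1}\mathrm{div}(f\nabla\cdot)$, and we set $P=e^{\Delta\mathcal L}$. Let $(\varphi_i,\nu_i)_{i\ge0}$ be the orthonormal eigenfunctions and the eigenvalues of $-\mathcal L$.

The min-max principle gives $\nu_i\asymp i^{2/d}$. The bound (A.1) at time $1/(1+\nu_i)$ gives $\|\varphi_i\|_{C^2}\le C(1+\nu_i)^C$.

Neither $J_u$ nor $V_u$ changes when a constant is added to $g$, so we centre $g$ under $f$. As $f\in C^1$, this increases $\|g\|_{H^{-1}}$ by at most a constant factor. Set

$$\psi(x,y)=\ell_ug(x,y)-g(y).$$

This is the derivative of $\log(p_v(x,y)/f_v(y))$, so it is symmetric by reversibility. By (A.4), $\mathbb E[\psi(Z_0,Z_1)g(Z_1)]=-\langle g,Pg\rangle$. Hence

$$J_u(g)-V_u(g)=\mathbb E\psi^2-2\langle g,Pg\rangle.\tag{5.11}$$

Let $c_{ij}=\mathbb E[\psi(Z_0,Z_1)\varphi_i(Z_0)\varphi_j(Z_1)]=c_{ji}$. As $p_u$ is bounded above and below, $\mathbb E\psi^2\asymp\sum_{i,j}c_{ij}^2$. The formula for the score in the Appendix gives

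$$c_{ij}=\tfrac12m_{ij}\langle\varphi_i,\nabla g\cdot\nabla\varphi_j\rangle-e^{-\Delta\nu_i}\langle g,\varphi_i\varphi_j\rangle,\qquad m_{ij}=\int_0^\Delta e^{-r\nu_i-(\Delta-r)\nu_j}\,dr.\tag{5.12}$$

Define

$$N_j(g)=\Big(\sum_i\frac{|\langle\varphi_i,\nabla g\cdot\nabla\varphi_j\rangle|^2}{(1+\nu_i)^2}\Big)^{1/2}=\sup_{\chi\in H^2}\frac{|\int f\chi\,\nabla g\cdot\nabla\varphi_j|}{\|(1-\mathcal L)\chi\|_{L^2(f)}}.$$

The drift is bounded, so the denominator is equivalent to $\|\chi\|_{H^2}$.

**Upper bound.** Integration by parts gives

$$\int f\chi\,\nabla g\cdot\nabla\varphi_j=-\int gf\,(\nabla\chi\cdot\nabla\varphi_j-2\nu_j\chi\varphi_j).$$

Thus $N_j(g)\le C(1+\nu_j)^C\|g\|_{H^{-1}}$. By symmetry, it suffices to sum $c_{ij}^2$ over $i\ge j$. In that range,

$$m_{ij}\le\frac{Ce^{-\Delta\nu_j/2}}{1+\nu_i},\qquad|\langle g,\varphi_i\varphi_j\rangle|\le C(1+\nu_i)^C\|g\|_{H^{-1}}.$$

Summing, we obtain

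$$\mathbb E\psi^2+\langle g,Pg\rangle\le C\|g\|_{H^{-1}}^2.\tag{5.13}$$

This proves (3.1), so $J_u-V_u$ is compact. The eigenvalues are bounded below by (2.1). Point 2 follows from the min-max principle and the convergence of $\sum|l|^{-4}$ for $d\le3$. Point 1 follows from (5.11): the negative eigenvalues of $J_u-V_u$ are dominated in absolute value by the numbers $2e^{-\Delta\nu_i}$.

**Lower bound.** Choose a smooth real $\chi_0$ such that $z=\int f\chi_0\nabla\varphi_1\ne0$. Let $g$ be $e_l$ centred, and test with $\chi=e_{-l}\chi_0$. Then $N_1(g)\ge c|l\cdot z|/|l|^2$. Moreover, $m_{i1}\ge c/(1+\nu_i)$.

The functions $f\varphi_i\varphi_j$ are $C^1$. By the Riemann–Lebesgue lemma and dominated convergence, the second term of (5.12), for $j=1$, is $o(|l|^{-1})$ in $\ell^2$. Likewise, $\langle g,Pg\rangle=o(|l|^{-2})$. Therefore, for large $l$ in the cone $|l\cdot z|\ge|l||z|/2$,

$$(J_u-V_u)(e_l)\ge c_u|l|^{-2}.\tag{5.14}$$

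In particular, some eigenvalue exceeds $1$. The $e_l$, $l\ne0$, form a Riesz basis for $V_u$. If $d\ge4$, the squares of (5.14) are not summable, so $J_u-V_u$ is not Hilbert–Schmidt. With Point 1, this proves Point 3. □

### 5.5 Proofs of Theorems 3.1, 3.2 and 4.1

The comparison of Gaussian shifts used here is classical (see Torgersen [18]).

**Upper bounds.** By Theorem 2.2 and Remark 5.2, it suffices to compare the second stages, given $\hat v=u$. Their informations are $n(V_u-aQ_0)$ and $n(J_u-aQ_0)$. In a common eigenbasis, they consist of independent observations with laws

$$\mathscr N(\mu_j,1)\qquad\text{and}\qquad\mathscr N(\mu_j,1/\lambda_j^a)$$

respectively, where the $\mu_j$ are the rescaled coordinates of $v$. We have $(1-Ca)V_u\le V_u-aQ_0\le V_u$. By the min-max principle, $|\lambda_j^a-\lambda_j|\le Ca|\lambda_j-1|$ for small $a$.

To simulate one sequence from the other, add independent noise to the coordinates whose variance is too small, and keep the others. The error does not depend on $v$. It is $\delta_+(u)$ in one direction and $\delta_-(u)$ in the other, computed with the $\lambda_j^a$.

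In the cases covered by Points 1 and 2 of Proposition 3.1, Pinsker's inequality shows that replacing $\lambda_j^a$ by $\lambda_j$ changes this error by $O(a)$, uniformly in $u$. Let $n\to\infty$ and then $a\to0$. This gives the upper bounds of Theorem 3.1. In these cases, the Kullback divergence of the simulated law from the target law is also at most a constant $C_1$. So the limits are smaller than $1$.

In the remaining case, Point 3 and Kakutani's theorem give $\delta_+(u)=1$, and the upper bound is trivial. Finally, $\delta_+(u)>0$ in every dimension, since some eigenvalue exceeds $1$.

**Lower bounds.** Fix $u$ and a space $S=S_k$. Let $\lambda_j^S$ be the eigenvalues of $J_u$ relative to $V_u$ on $S$. Restrict the parameter to $v=u+g/\sqrt n$, with $g\in S$ and $V_u(g)\le M$. For large $n$, these points belong to $\Theta_n(u)$. By Theorem 2.1 and Remark 5.2, $\mathcal I_n$ and $\mathcal E_n$ converge to the shifts $\bigotimes\mathscr N(\mu_j,1)$ and $\bigotimes\mathscr N(\mu_j,1/\lambda_j^S)$.

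Keep the coordinates with $\lambda_j^S>1$. Let $\mathcal C$ be the ellipsoid on which the second centred density exceeds the first, and take the loss $\mathbb 1\{\hat\mu-\mu\notin\mathcal C\}$. By Anderson's lemma, as $M\to\infty$, the minimax risk in each shift tends to the risk of the observation itself (van der Vaart [20], Chapter 8). The difference of the two risks tends to

$$\mathrm{TV}\Big(\bigotimes_j\mathscr N(0,\lambda_j^S\vee1),\bigotimes_j\mathscr N(0,1)\Big).$$

This is therefore a lower bound for $\liminf_n\delta(\mathcal I_n,\mathcal E_n)$. As $k\to\infty$, the ordered eigenvalues $\lambda_j^S>1$ converge to those of $J_u$. The distance between two product measures is the limit of the distances between their finite marginals. Hence $\liminf_n\delta(\mathcal I_n,\mathcal E_n)\ge\delta_+(u)$. The coordinates with $\lambda_j^S<1$ give the other bound, and Theorem 3.1 is proved.

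**Proof of Theorem 3.2.** On $\Theta^K(u)$, all forms are restricted to $\{g:g_l=0\text{ for }|l|\le K\}$. For $d\le3$, (3.1) and the min-max principle give, on this subspace,

$$\sum_j(\lambda_j^a-1)^2\le C\sum_{|l|>K}|l|^{-4}\le CK^{d-4}.$$

The simulation above and Pinsker's inequality give the first assertion. For $d\ge4$, (5.11) and (5.14) show that Point 3 remains true on this subspace. The lower bound above, applied within the subspace, equals $1$.

**Proof of Theorem 4.1.** Suppose that the simulated law has divergence at most $C_1$ from the target law. Consider a rule with risk $\rho_n\to0$ in the target Gaussian experiment, and apply it to the simulated data. By the entropy inequality, for every $x>0$, its risk is at most

$$\frac{C_1+\log(1+e^x\rho_n)}x.$$

Let $n\to\infty$ and then $x\to\infty$. This transfers solvability from $\mathcal I_n$ to $\mathcal E_n$ in every dimension, and in the other direction for $d\le3$.

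For $d\ge4$, take the ellipsoid losses above, with $k$ and $M$ increasing slowly with $n$ along a diagonal sequence. Since $\delta_+(u)=1$, the minimax risks tend to $0$ in $\mathcal E_n$ and to $1$ in $\mathcal I_n$. □

### 5.6 Proof of Proposition 2.1

Lemma 5.1 and (5.13) only require $s>1$. Divide the torus into $M=m^d$ cubes with corners $x_j$, where $m=\lfloor cn^{1/(2s)}\rfloor$. Then $M/n\to\infty$. Let $\varphi$ be smooth and supported in $(0,1)^d$, with $\int\varphi=0$ and $\int\varphi^2=1$. For $\sigma\in\{-1,1\}^M$, set

$$h_\sigma(x)=n^{-1/2}\sum_j\sigma_j\varphi(m(x-x_j)).$$

For small $c$ and large $n$, $h_\sigma\in\Theta_n(0)$. Draw $\sigma$ uniformly. The task is to choose $\hat\sigma\in\{-1,1\}^M$ such that $\hat\sigma\cdot\sigma>0$.

By (2.1), both Gaussian experiments allow us to produce independent variables $\mathscr N(c'\sigma_j/\sqrt M,1)$. By the central limit theorem, their signs succeed with a limiting probability larger than $1/2$.

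For the diffusion, work under $\mathbb P_0$ and let $z_i=(p_{h_\sigma}/p_0)(Z_{i-1},Z_i)-1$. We have $[h_\sigma]\prec n^{-1/2}$ and $\|h_\sigma\|_{H^{-1}}^2\le C/(nm^2)$. By Lemma 5.1 and (5.13), the martingale differences $z_i-h_\sigma(Z_i)+Ph_\sigma(Z_{i-1})$ have variance $o(1/n)$. By the spectral gap, $\sum_iPh_\sigma(Z_{i-1})\to0$ and $\sum_ih_\sigma(Z_i)^2\to1$ in probability. So, uniformly in $\sigma$, the likelihood ratio $\Lambda_\sigma$ satisfies

$$\log\Lambda_\sigma=\sum_{i=1}^nh_\sigma(Z_i)-\tfrac12+o_{\mathbb P}(1),$$

and the sum is asymptotically $\mathscr N(0,1)$ by the martingale central limit theorem.

The limit of $\Lambda_\sigma$ has mean one, so these ratios are uniformly integrable. Up to an arbitrarily small $L^1$ error, $\Lambda_\sigma$ can thus be replaced by a bounded function of $\sum_ih_\sigma(Z_i)$. This weight involves only the signs of the visited cubes.

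The visited cubes contribute $O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(\sqrt M)$ to $\hat\sigma\cdot\sigma$, with or without the bounded weight. The other signs remain conditionally independent and uniform. So the success probability tends to $1/2$ for every $\hat\sigma$, and the experiments are not equivalent. □

## A Transition densities

We prove Lemma 5.1. Let $\gamma_t$ be the Brownian transition density on the torus. For bounded $t$, we have $\gamma_t(x,y)\asymp t^{-d/2}e^{-|x-y|^2/(2t)}$.

### A.1 Gaussian bounds

For every $\lambda>1$ and $t\le\Delta_0\vee1$, uniformly in $v\in\Theta$,

$$p_t^v\ge c_\lambda\gamma_{t/\lambda},\qquad|\nabla_x^jp_t^v(x,y)|\le C_\lambda t^{-j/2}\gamma_{\lambda t}(x,y),\quad j=0,1,2.\tag{A.1}$$

The drifts are bounded in a Hölder norm, so these bounds are classical for *some* $\lambda$. See Aronson [1] for the lower bound, and Ladyženskaja *et al.* [12], Chapter IV, §13, for the upper bounds.

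To bring $\lambda$ close to $1$, note that the Girsanov formula and Hölder's inequality give, for $\phi\ge0$ and $q>1$,

$$c_q(P_t^0\phi^{1/q})^q\le P_t^v\phi\le C_q(P_t^0\phi^q)^{1/q},$$

where $P^v_t$ is the semigroup. Apply this at time $(1-\epsilon)t$ to $\phi=p_{\epsilon t}^v(\cdot,y)$, with $\epsilon$ and $q-1$ small. This gives the lower bound and the case $j=0$. For $j=1,2$, use the Chapman–Kolmogorov equation and differentiate an initial piece of length $\epsilon t$.

By reversibility, $p_t^v(x,z)=p_t^v(z,x)f_v(z)/f_v(x)$. With the Chapman–Kolmogorov equation, this also gives

$$|\nabla_zp_t^v(x,z)|\le C_\lambda t^{-1/2}\gamma_{\lambda t}(x,z),\qquad|\nabla_x\nabla_zp_t^v(x,z)|\le C_\lambda t^{-1}\gamma_{\lambda t}(x,z).$$

Point 1 of the lemma follows from (A.1) and Doeblin's theorem.

### A.2 Expansion in the parameter

In this subsection, $\lambda>1$ may increase from line to line but can be kept arbitrarily close to $1$. Fix $x$, $y$ and $t\le\Delta$, and define

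$$\mathcal B_t(a,\phi)=\frac12\int_0^t\!\!\int a_r(z)\,\nabla\phi(z)\cdot\nabla_zp_{t-r}^u(z,y)\,dz\,dr.$$

Duhamel's formula reads $(p_t^v-p_t^u)(x,y)=\mathcal B_t(p^v(x,\cdot),h)$.

Suppose that $|\nabla^ja_r(z)|\le\alpha r^{-j/2}\gamma_{\lambda r}(x,z)$ for $j=0,1$. Replace $\phi$ by $\phi-\phi(y)$ and integrate by parts in $z$. After increasing $\lambda$, the factor $\omega(|z-y|/\sqrt\Delta)$ can be replaced by $C\omega(\sqrt{(t-r)/\Delta})$. Therefore

$$|\mathcal B_t(a,\phi)|\le C\alpha[\phi]\gamma_{\lambda t}(x,y)\int_0^t\omega\Big(\sqrt{\tfrac{t-r}\Delta}\Big)\Big(\frac1{\sqrt{r(t-r)}}+\frac1{t-r}\Big)dr\le C\alpha[\phi]\gamma_{\lambda t}(x,y).\tag{A.2}$$

If $a_r=\nabla_xp_r^v(x,\cdot)$, there is an extra factor $r^{-1/2}$. For $r>t/2$, it is at most $Ct^{-1/2}$. For $r<t/2$, subtract $\phi(x)$ instead of $\phi(y)$. The time integral then becomes

$$\int_0^{t/2}\omega(\sqrt{r/\Delta})\,(r^{-1}t^{-1/2}+r^{-1/2}t^{-1})\,dr\le Ct^{-1/2}.$$

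We conclude that

$$|\nabla_x^j(p_t^v-p_t^u)(x,y)|\le C[h]\,t^{-j/2}\gamma_{\lambda t}(x,y),\qquad j=0,1.\tag{A.3}$$

For the second order, set $\tilde a_r(z)=p_r^v(z,x)f_u(z)/f_u(x)$. By reversibility, $p_r^v(x,z)=\tilde a_r(z)e^{h(z)-h(x)}$. Hence

$$(p_v-p_u)(x,y)-\mathcal B_\Delta(p^u(x,\cdot),h)=\mathcal B_\Delta(\tilde a-p^u(x,\cdot),h)+\mathcal B_\Delta(\tilde a,\phi),$$

where $\phi=e^{h-h(x)}-h$.

In the first term, $\tilde a_r(z)-p_r^u(x,z)=(p_r^v-p_r^u)(z,x)f_u(z)/f_u(x)$. By (A.3), the bound (A.2) applies with $\alpha=C[h]$. In the second term,

$$|\phi(z)-\phi(y)|\le C[h]^2\,\omega\Big(\frac{|z-y|}{\sqrt\Delta}\Big)\Big(1+\frac{|z-x|+|z-y|}{\sqrt\Delta}\Big),$$

and the last factor is absorbed by increasing $\lambda$. Both terms are thus at most $C[h]^2\gamma_{\lambda\Delta}(x,y)$. In particular, the score exists and

$$\ell_ug(x,y)=\frac{\mathcal B_\Delta(p^u(x,\cdot),g)}{p_u(x,y)}.$$

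It is centred because $\int\nabla_zp_r^u(z,y)\,dy=0$.

Now divide the preceding bounds by $p_u\ge c_\lambda\gamma_{\Delta/\lambda}$. Point 2 follows with

$$F(x,y)=\inf_{\epsilon>0}C_\epsilon\,e^{\epsilon|x-y|^2/\Delta},$$

which has bounded moments of every order by (A.1).

### A.3 Lower bound on the information

By the formula for the score and stationarity,

$$\mathbb E_u[\ell_ug(Z_0,Z_1)\,g(Z_1)]=\frac12\int_0^\Delta\!\!\int f_u\,\nabla g\cdot\nabla P_r^ug\;dr=\int f_u\,g\,(g-P_\Delta^ug).\tag{A.4}$$

The right side equals $\frac12\mathbb E_u(g(Z_1)-g(Z_0))^2$. The score is conditionally centred, so $g(Z_1)$ may be replaced by $g(Z_1)-g(Z_0)$ on the left. Cauchy–Schwarz and (A.1) then give

$$J_u(g)\ge\tfrac14\mathbb E_u(g(Z_1)-g(Z_0))^2\ge c\iint(g(y)-g(x))^2\gamma_{\Delta/2}(x,y)\,dx\,dy=2c\sum_l(1-e^{-\pi^2\Delta|l|^2})|g_l|^2.$$

This proves (2.1). □
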